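# Recursive Teaching Dimension Is EXP-Complete, Even to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

For a concept class described by a circuit, computing the VC dimension is $\Sigma_3^p$-complete and computing the Littlestone dimension is PSPACE-complete. Manurangsi (2023) asked for the corresponding result for the recursive teaching dimension (RTD). We show that this problem is EXP-complete. In fact, for a class with $n$ binary parameters, where $\mathrm{RTD}\le n$ always holds, it is EXP-hard to distinguish $\mathrm{RTD}\le 1$ from $\mathrm{RTD}>n^{1-\varepsilon}$, even when the circuit is a DNF formula. This rules out efficient approximation without any complexity assumption, and the same conclusion holds for the optimal mistake bound of self-directed learning. The factor is nearly the best possible: approximating RTD within $n/\log n$ is only $\Sigma_2^p$-complete. Our construction also shows that constant-factor approximation of RTD is P-hard for explicitly listed classes, and undecidable for classes defined by linear inequalities in real parameters.

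## 1 Introduction

A basic question about any measure of learning complexity is how hard it is to compute. We study this question for the *recursive teaching dimension* of Zilles, Lange, Holte and Zinkevich (2011). A *teaching set* for a concept $c$ in a class $\mathcal A\subseteq\{0,1\}^{\mathcal X}$ is a set of points on which no other member of $\mathcal A$ agrees with $c$. Write $\mathrm{TS}_{\min}(\mathcal A)$ for the size of the smallest teaching set of any member of $\mathcal A$. Recursive teaching repeatedly removes a concept that is easiest to teach among those that remain, and its cost is the size of the largest teaching set used. Equivalently (Doliwa, Fan, Simon and Zilles, 2014),
$$\mathrm{RTD}(\mathcal C)=\max_{\emptyset\neq\mathcal A\subseteq\mathcal C}\mathrm{TS}_{\min}(\mathcal A).\tag{1}$$

A hypothesis class is usually specified by a program that takes parameters and a point and returns a label. In the *implicit model*, the input is accordingly a Boolean circuit $\Gamma(w,x)$, and the class is $\mathcal C_\Gamma=\{\Gamma(w,\cdot):w\in\{0,1\}^n\}$. The halving argument gives $\mathrm{RTD}(\mathcal C_\Gamma)\le\log|\mathcal C_\Gamma|\le n$. Manurangsi (2023, Section 4) posed the complexity of RTD in this model as an open problem.

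The two classical dimensions are well understood in this model. Schaefer (1999, 2000) proved that the VC dimension is $\Sigma_3^p$-complete and that the Littlestone dimension is PSPACE-complete. Mossel and Umans (2002) showed that approximating the VC dimension remains $\Sigma_3^p$-hard for every factor below $2$, and falls into AM at factor $2$. These results do not transfer to RTD. A class of VC dimension $d$ has RTD at most $O(d^2)$ (Hu, Wu, Li and Wang, 2017), and this was recently shown to be tight (arXiv:2612.20212). However, a class with RTD one can have arbitrarily large VC dimension.

A second line of work concerns the *explicit model*, in which the input is the full matrix of labels, with $N$ entries. All three dimensions can then be computed in time $N^{O(\log N)}$. Evidence against polynomial time was given by Papadimitriou and Yannakakis (1996) for the VC dimension and by Frances and Litman (1998) for the Littlestone dimension. Manurangsi and Rubinstein (2017) extended both results to approximation. The work closest to ours is that of Manurangsi (2023), who showed that RTD needs time $N^{\Omega(\log N)}$ under the Exponential Time Hypothesis. His reduction encodes a dominating set in a teaching set. In the implicit model, the search for a teaching set lies within the polynomial hierarchy, so any greater difficulty must come from the long sequence of removals.

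Our aim is to determine how much difficulty this sequence adds. Let $\alpha(n)\ge1$ be computable in polynomial time. By *approximating RTD within $\alpha$* we mean the following promise problem: given $\Gamma$ and an integer $t\ge1$, accept if $\mathrm{RTD}(\mathcal C_\Gamma)>\alpha(n)t$, and reject if $\mathrm{RTD}(\mathcal C_\Gamma)\le t$. The table places our results next to the known ones; $\varepsilon>0$ is any constant.

| Quantity | Approximation factor | Complexity in the implicit model |
|---|---|---|
| VC dimension | $2-\varepsilon$ | $\Sigma_3^p$-complete; Mossel and Umans (2002) |
| Littlestone dimension | exact | PSPACE-complete; Schaefer (2000) |
| RTD | from $1$ to $n^{1-\varepsilon}$ | **EXP-complete**; Theorem 1 and Corollary 5 |
| RTD | from $n/\log n$ to $(1-\varepsilon)n$ | **$\Sigma_2^p$-complete**; Theorem 6 |
| Self-directed mistake bound | from $1$ to $n^{1-\varepsilon}$ | **EXP-complete**; Corollary 5 |

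Since $\mathrm P\ne\mathrm{EXP}$, RTD is provably intractable. Such a statement for the VC or Littlestone dimension would separate P from PSPACE. The size of the gap may also be unexpected. RTD resembles the degeneracy of a graph, which is found by repeatedly deleting a vertex of least degree. Anderson and Mayr (1984) showed that degeneracy is P-complete, but that it can be approximated efficiently in parallel within any factor above $2$. For RTD, the removal process stays as hard as general sequential computation until the factor is almost trivial.

Section 2 gives the construction and proves EXP-hardness. Section 3 treats the largest approximation factors, and Section 4 applies the construction to explicit classes and to classes with real parameters. Two routine arguments are deferred to the appendices. We assume familiarity with standard complexity classes, and $\log$ is to base two.

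## 2 Lower bound for factors up to $n^{1-\varepsilon}$

Our main result is the following reduction.

**Theorem 1 (EXP-hardness).** *For every $\varepsilon\in(0,1)$ and every language $L\in\mathrm{EXP}$, there is a polynomial-time map from strings $z$ to circuits $\Gamma$ such that, with $n$ denoting the number of parameter bits of $\Gamma$,*

1. *$\Gamma$ is a DNF formula,*
2. *if $z\notin L$, then $\mathrm{RTD}(\mathcal C_\Gamma)\le1$,*
3. *if $z\in L$, then $\mathrm{RTD}(\mathcal C_\Gamma)>n^{1-\varepsilon}$.*

We first build a class from an abstract system of inference rules. We then encode a computation in such a system.

**Rule systems.** We use a layered form of the path systems of Cook (1974). A *rule system* has a set of *statements*, each with a *level* in $\{0,1,2,\dots\}$. Some statements are marked as *goals*. A *rule* has one conclusion and at most three premises, each of strictly lower level than the conclusion. A statement is *derivable* if it is the conclusion of a rule whose premises are all derivable, and we call such a rule *sound*. In particular, every rule without premises is sound.

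Statements and rules are encoded by words of length $\ell$ over an alphabet $\Sigma$. We take $\Sigma=\{0,1\}$ everywhere except in Theorem 9.

**Construction of the class.** Fix an integer $k\ge2$ and a length $n$, to be chosen later. We need a family of *selectors* $h:\Sigma^{\ell+n}\to\{1,\dots,k+1\}$ with the following property:
$$\text{for every set of at most }k+1\text{ words, some selector is injective on that set.}\tag{2}$$

*Indices.* An *index* is a word $w\in\Sigma^n$ that lists

- a rule $r_0$ whose conclusion is a goal,
- $k+1$ *slots* $(r_1,\beta_1),\dots,(r_{k+1},\beta_{k+1})$, each holding a rule and a bit,
- a selector $h$, and
- a *tag* in $\{0,\dots,k+1\}$.

An index *mentions* a statement if that statement is a premise or the conclusion of one of $r_0,\dots,r_{k+1}$. A selector reads words that are longer than the index in which it is stored, so we will have to check that a suitable $n$ exists. Claim 4 does this.

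*Domain.* The domain $\mathcal X\subseteq\Sigma^{\ell+n}$ consists of all pairs $(q,u)$ such that $u$ is an index and $q$ is a statement mentioned by $u$.

*Concept class.* For an index $w$ with the fields above, define
$$c_w(q,u)=\begin{cases}1&\text{if }u=w,\\ 1&\text{if the slot }j=h(q,u)\text{ has }\beta_j=1\text{ and }r_j\text{ has conclusion }q,\\ 0&\text{otherwise.}\end{cases}\tag{3}$$
The class $\mathcal C$ consists of all the concepts $c_w$, together with the all-zero concept.

*Intuition.* The point $(q,w)$ is almost private to $c_w$. Another index can label it $1$ only by offering a rule for $q$. If $q$ is not derivable, that rule has an underivable premise of lower level, which lets us remove the concepts level by level. If everything that $w$ mentions is derivable, another index can answer any $k$ examples with sound rules. It need not justify the premises of those rules, so $k+1$ slots always suffice.

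**Teaching dimension of the class.** We take the two cases in turn.

**Lemma 2.** *If no goal is derivable, then $\mathrm{RTD}(\mathcal C)\le1$.*

*Proof.* Every index $w$ mentions an underivable statement, namely the conclusion of $r_0$. Let $\lambda(w)$ be the least level of an underivable statement that $w$ mentions.

Let $\mathcal A\subseteq\mathcal C$ be nonempty. If it contains only the zero concept, then $\mathrm{TS}_{\min}(\mathcal A)=0$. Otherwise, among all indices $w$ with $c_w\in\mathcal A$, choose one that minimizes $\lambda(w)$. Let $q$ be an underivable statement of level $\lambda(w)$ mentioned by $w$. Then $(q,w)\in\mathcal X$ and $c_w(q,w)=1$.

Suppose an index $v\ne w$ has $c_v(q,w)=1$. By (3), $v$ contains a rule with conclusion $q$. Since $q$ is underivable, so is one of the premises of this rule. Hence $\lambda(v)<\lambda(w)$, and so $c_v\notin\mathcal A$. Thus $c_w$ is the only member of $\mathcal A$ that labels $(q,w)$ with $1$, and $\mathrm{TS}_{\min}(\mathcal A)\le1$. The lemma follows from (1). ∎

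**Lemma 3.** *If some goal is derivable, then $\mathrm{RTD}(\mathcal C)>k$.*

*Proof.* Call an index *sound* if all its rules are sound, and let $\mathcal A=\{c_w:w\text{ is sound}\}$. This class is nonempty, since one sound rule for a goal can be used for all of $r_0,\dots,r_{k+1}$. Fix a sound index $w$ and a set $S\subseteq\mathcal X$ with $|S|\le k$. We will find a member of $\mathcal A$ that agrees with $c_w$ on $S$ and differs from it elsewhere.

Let $r_0$ be the first rule of $w$, and let $q^\star$ be its conclusion. Varying the tag of $w$ gives $k+2$ indices that mention $q^\star$. Hence some point $y\in\mathcal X\setminus S$ has first component $q^\star$. Prescribe the labels
$$b(x)=c_w(x)\ \text{ for }x\in S,\qquad b(y)=1-c_w(y).$$
Whenever $b(q,u)=1$, the statement $q$ is mentioned by $w$. This is clear for $y$. For a point of $S$, equation (3) says that either $u=w$, in which case we use the definition of $\mathcal X$, or $w$ contains a rule with conclusion $q$. Since $w$ is sound, every such $q$ is derivable.

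Now build an index $w'$ with the same first rule $r_0$. By (2), we can give it a selector $h'$ that is injective on $S\cup\{y\}$. For each $x=(q,u)\in S\cup\{y\}$ with $b(x)=1$, fill slot $h'(x)$ with a sound rule for $q$ and the bit $1$. Fill every other slot with $(r_0,0)$. Finally, choose the tag so that $w'$ is not the second component of any point of $S\cup\{y\}$. This is possible because there are $k+2$ tags and at most $k+1$ points.

The index $w'$ is sound. On $S\cup\{y\}$ the first case of (3) never applies to $w'$, and the second applies exactly when $b(x)=1$. So $c_{w'}$ agrees with $c_w$ on $S$ and differs from it at $y$. Therefore $\mathrm{TS}_{\min}(\mathcal A)>k$. ∎

**Length of an index.** An index has no room to store the points that its selector separates, because each point contains a whole index. We store their residues instead, as in the hashing scheme of Fredman, Komlós and Szemerédi (1984).

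**Claim 4 (Short selectors).** *If $\Sigma=\{0,1\}$, $\ell\ge8$ and $2\le k\le2^\ell$, then the construction can be carried out with $n=12k\ell$.*

*Proof.* Put $m=\ell+n$ and $P=mk^2$, and read words of length $m$ as integers. A selector is described by a modulus $1\le p\le P$ and integer thresholds $0=v_0\le v_1\le\dots\le v_k\le v_{k+1}=P$. It sends $x$ to the unique $j$ with
$$v_{j-1}\le(x\bmod p)<v_j.$$

Take at most $k+1$ distinct words. The product of their pairwise absolute differences is a positive integer below $2^{mk^2}=2^P$. Nair (1982) proved that $\mathrm{lcm}(1,\dots,P)\ge2^P$ for $P\ge7$. Hence some $p\le P$ does not divide this product, and the words have distinct residues modulo $p$. Placing thresholds between consecutive residues gives (2).

Since $P\le13k^3\ell<2^{4\ell}$, the modulus, the tag and the $k$ free thresholds take $4\ell$ bits each. The rules and slot bits take at most $(k+2)(\ell+1)$ bits. The total is at most $(k+2)(5\ell+1)\le12k\ell$, and we pad with zeros. ∎

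**Encoding a computation.** We use the standard computation tableau. Consider a deterministic one-tape machine and an input $z$. Let $T\ge|z|$ be such that the machine halts within $T$ steps and uses only cells $1,\dots,T$. We may assume that it halts on a blank in cell $1$, after which its configuration stays fixed. The *content* of a cell is its tape symbol, together with the state if the head is there. A fixed function $\delta$ determines the next content of a cell from the current contents of that cell and its two neighbors.

For $0\le\tau\le T$, $0\le i\le T+1$ and each possible content $\sigma$, introduce a statement $(\tau,i,\sigma)$ of level $\tau$. It asserts that cell $i$ has content $\sigma$ at time $\tau$. The correct statements with $\tau=0$ or $i\in\{0,T+1\}$ get rules without premises. For all $\tau<T$, $1\le i\le T$ and $\sigma_1,\sigma_2,\sigma_3$, we also include the rule
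$$(\tau,i-1,\sigma_1),\ (\tau,i,\sigma_2),\ (\tau,i+1,\sigma_3)\ \vdash\ \bigl(\tau+1,i,\delta(\sigma_1,\sigma_2,\sigma_3)\bigr).$$
By induction on $\tau$, a statement is derivable if and only if it is correct. The only goal asserts that cell $1$ holds a blank and the accepting state at time $T$. Statements and rules have codes of length $O(\log T)$.

**Concluding the proof of Theorem 1.** For $L\in\mathrm{EXP}$ we have $\log T\le\mathrm{poly}(|z|)$. Choose $\ell$ polynomial in $|z|$, at least $|z|$, and at least a sufficiently large constant. Let $\Gamma(w,x)=c_w(x)$ when $w$ is an index and $x\in\mathcal X$, and let $\Gamma(w,x)=0$ otherwise. Words outside $\mathcal X$ are labeled $0$ by every concept, so they do not affect teaching. Evaluating $\Gamma$ requires checking that the listed rules belong to the system, but never requires deciding whether a rule is sound. A circuit for $\Gamma$ can therefore be built in time $\mathrm{poly}(k,\ell)$.

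Appendix A converts this circuit into a DNF formula whose class has the same RTD. The number of parameter bits becomes $n\le k\ell^{a}$, where $a$ depends only on $L$. Set $k=\ell^{\lceil a/\varepsilon\rceil}$, which is at most $2^\ell$ because $\ell$ is large. Then $n\le k^{1+\varepsilon}$, so $n^{1-\varepsilon}\le k$. The goal is derivable exactly when $z\in L$, and Lemmas 2 and 3 give Parts 2 and 3. ∎

**Consequences for online learning.** In self-directed learning (Goldman and Sloan, 1994), a deterministic learner repeatedly chooses a point, predicts its label and is told the true label, until the whole domain is labeled. Let $\mathrm{SD}(\mathcal C)$ be the optimal worst-case number of mistakes. The *best-order* bound $\mathrm{BO}(\mathcal C)$ is defined in the same way, except that the learner fixes the order of the points in advance (Ben-David, Kushilevitz and Mansour, 1997). Both refer to the given domain, with no maximization over its subsets.

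**Corollary 5.** *In the implicit model, for every $\varepsilon\in(0,1)$:*

1. *Approximating any of $\mathrm{RTD}$, $\mathrm{SD}$ and $\mathrm{BO}$ within $n^{1-\varepsilon}$ is EXP-hard, already for $t=1$.*
2. *There is $\gamma>0$ such that none of these three problems can be solved in deterministic time $O(2^{|\Gamma|^\gamma})$.*
3. *For $\mathrm{RTD}$ and $\mathrm{SD}$, both the exact and the approximate problem are EXP-complete.*

*Proof.* We use two facts: $\mathrm{RTD}\le\mathrm{SD}\le\mathrm{BO}$, and $\mathrm{RTD}\le1$ implies $\mathrm{BO}\le1$. They are essentially known (Doliwa et al., 2014; Devulapalli and Hanneke, 2024), and we include the short arguments.

Clearly $\mathrm{SD}\le\mathrm{BO}$. To bound RTD, fix a nonempty subclass $\mathcal A$ and let an adversary keep the members of $\mathcal A$ that are consistent with its answers. It contradicts the learner whenever these members disagree on the chosen point. At the end one concept remains. The points on which there was disagreement form a teaching set for it in $\mathcal A$, so the learner makes at least $\mathrm{TS}_{\min}(\mathcal A)$ mistakes.

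If $\mathrm{RTD}\le1$, we can list the class as $c_1,\dots,c_M$ so that, for each $i<M$, some point $x_i$ separates $c_i$ from all later concepts. These points are distinct. The learner begins with $x_1,\dots,x_{M-1}$ and predicts according to $c_M$. If the target is $c_i$ with $i<M$, the first mistake occurs at $x_i$ and identifies the target.

Part 1 now follows from Theorem 1. For Part 2, apply the reduction to a language in EXP that is not decidable in time $O(2^{|z|})$, which exists by the time hierarchy theorem. The algorithms for Part 3 are in Appendix B. ∎

The gap in Theorem 1 arises because the two lemmas depend on $k$ in different ways. Each extra slot lets the sound indices defeat one more teaching example. In Lemma 2, on the other hand, only the lowest underivable statement of an index matters, however many slots it has. We thus gain one unit of gap for every $O(\ell)$ bits of an index, and need no probabilistically checkable proofs.

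## 3 Upper bound for larger factors

We now show that the factor in Theorem 1 has little room for improvement.

**Theorem 6 (Large factors).** *Let $\alpha(n)\ge2$. The problem of approximating RTD within $\alpha$*

1. *can be solved in space $2^{4n/\alpha(n)}\cdot\mathrm{poly}(|\Gamma|)$,*
2. *belongs to $\Sigma_2^p$ if $\alpha(n)=\Omega(n/\log n)$,*
3. *is $\Sigma_2^p$-hard if, for some constant $\varepsilon>0$, we have $\alpha(n)\le(1-\varepsilon)n$ for all large $n$.*

Thus EXP-hardness for a factor $n^{1-o(1)}$ would place all of EXP in subexponential space. For the factor $n/\log n$, it would give $\mathrm{EXP}=\Sigma_2^p$.

**A small witness.** By (1), a lower bound on RTD is witnessed by a subclass. We show that a small subclass suffices if we accept a weaker lower bound.

*Intuition.* Moran, Shpilka, Wigderson and Yehudayoff (2015), Chen, Cheng and Tang (2016) and Hu et al. (2017) construct teaching sets by greedily adding a few examples that shrink the class. We run this procedure only while the class shrinks by a large factor. When it stops, every short realizable sample is consistent with many concepts, so a small random subclass still realizes all such samples.

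**Lemma 7.** *Let $\mathcal C$ be a class on a finite domain $\mathcal X$, and let $k,t$ be positive integers with $\mathrm{RTD}(\mathcal C)\ge k\ge2t$. There is a nonempty $\mathcal B\subseteq\mathcal C$ with $\mathrm{TS}_{\min}(\mathcal B)>t$ and*
$$|\mathcal B|\le1+(t+1)\ln(2|\mathcal X|)\cdot|\mathcal C|^{2(t+1)/k}.$$

*Proof.* Put $\rho=|\mathcal C|^{-2(t+1)/k}$. Choose $\mathcal A_0\subseteq\mathcal C$ with $\mathrm{TS}_{\min}(\mathcal A_0)\ge k$, and start with $\mathcal A=\mathcal A_0$. By a *restriction* of $\mathcal A$ we mean the set of its members that are consistent with a given list of $t+1$ labeled examples, with repetitions allowed. While some nonempty restriction has fewer than $\rho|\mathcal A|$ members, replace $\mathcal A$ by that restriction.

After $r\ge1$ steps we have $1\le|\mathcal A|<\rho^r|\mathcal C|$, which gives $r(t+1)<k/2$. So the procedure stops after using fewer than $k/2$ examples. These examples, together with a teaching set in the final class $\mathcal A$, form a teaching set in $\mathcal A_0$. Hence $\mathrm{TS}_{\min}(\mathcal A)>k/2\ge t$.

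The final class has at most $(2|\mathcal X|)^{t+1}$ nonempty restrictions, and each contains at least a $\rho$ fraction of its members. Draw $s=1+\lfloor(t+1)\ln(2|\mathcal X|)/\rho\rfloor$ members independently and uniformly. The probability of missing some nonempty restriction is at most $(2|\mathcal X|)^{t+1}e^{-\rho s}<1$. So some $\mathcal B\subseteq\mathcal A$ of size at most $s$ meets all of them.

Let $c\in\mathcal B$ and $|S|\le t$. Some $c'\in\mathcal A$ agrees with $c$ on $S$ and differs from it at a point $x$. The labels of $c'$ on $S\cup\{x\}$ define a nonempty restriction, which therefore contains a member of $\mathcal B$. That member agrees with $c$ on $S$ and is different from $c$. Hence $\mathrm{TS}_{\min}(\mathcal B)>t$. ∎

**Verifying the witness.** We may assume $t\le n$, since otherwise we can reject. Suppose $\mathrm{RTD}(\mathcal C_\Gamma)>\alpha t$. Apply Lemma 7 with $k=\mathrm{RTD}(\mathcal C_\Gamma)$, so that $2(t+1)/k\le4/\alpha$. This gives a subclass with $\mathrm{TS}_{\min}>t$ and at most $2^{4n/\alpha}\,\mathrm{poly}(|\Gamma|)$ members. If $\mathrm{RTD}(\mathcal C_\Gamma)\le t$, no subclass of any size has $\mathrm{TS}_{\min}>t$.

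For Part 1, enumerate all nonempty lists of parameter strings up to this size. Test each list by exhaustive search over points and $t$-tuples of points, reusing space.

For Part 2, the size bound is polynomial. Guess the list, together with a point separating each pair of its members. Then check, for every member and every $t$-tuple of points, that another member agrees with it on the tuple. This is a $\Sigma_2^p$ computation.

**The matching lower bound.** Consider a sentence $\exists y\,\forall z\,\varphi(y,z)$ with $y\in\{0,1\}^a$. We define a concept for each $(y,u)\in\{0,1\}^a\times\{0,1\}^k$, so that $n=a+k$. There are two kinds of points. A point $j\in\{1,\dots,k\}$ gets the label $u_j$. A point $(y',u',z)$ gets the label $1$ exactly when $(y',u')=(y,u)$ and $\varphi(y,z)$ is false.

If the sentence is false, every concept has a point that it alone labels $1$, so $\mathrm{RTD}\le1$. If the sentence is true, fix a witness $y$. The $2^k$ concepts with this $y$ vanish on all points of the second kind, and realize every labeling of the points of the first kind. Hence $\mathrm{RTD}\ge k$. For large $k\ge a/\varepsilon$ we have $k>(1-\varepsilon)n\ge\alpha(n)$. This proves Part 3, and with it Theorem 6. ∎

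**Size of the smallest witness.** For $t=1$, the exponent in Lemma 7 is optimal up to a constant factor. Apply Section 2 to a chain of statements $q_1,\dots,q_{2^\ell}$, where $q_1$ has a rule without premises, $q_i$ follows from $q_{i-1}$, and the last statement is the goal. The resulting class has $\mathrm{RTD}>k$ and at most $2^{12k\ell}$ members.

Let $\mathcal B$ be a subclass with $\mathrm{TS}_{\min}(\mathcal B)>1$, and choose an index for each of its nonzero members. If a chosen index $w$ mentions $q_i$ with $i>1$, then another member of $\mathcal B$ must label $(q_i,w)$ with $1$. The index of that member mentions $q_{i-1}$. Starting from the goal, we find that every statement is mentioned. An index mentions at most $2k+4$ statements, so
$$|\mathcal B|\ge\frac{2^\ell}{2k+4}\ge\frac{|\mathcal C|^{1/(12k)}}{2k+4}.$$

## 4 Lower bounds for other input models

Lemmas 2 and 3 place no restriction on the size of the rule system. We now apply them to polynomial-time computations and to unbounded ones.

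**Explicit classes.** Here the class is the set of rows of a Boolean matrix with $N$ entries. Its VC and Littlestone dimensions can be computed by exhaustive search in space $O(\log^2N)$. In contrast, even approximating RTD appears to be inherently sequential.

**Theorem 8 (Explicit classes).**

1. *For every fixed $k\ge2$, distinguishing $\mathrm{RTD}\le1$ from $\mathrm{RTD}>k$ is P-complete under logspace reductions.*
2. *If RTD can be approximated within $(\log N)^{1-\varepsilon}$ in polylogarithmic space for some $\varepsilon>0$, then every language in P can be decided in polylogarithmic space.*

*Proof.* Deciding whether $\mathrm{RTD}\le1$ is in P by Appendix B. For hardness, use the tableau of a polynomial-time machine on input $z$, with $\ell=\Theta(\log|z|)$ and $n=12k\ell$. Output the $2^n\times2^{\ell+n}$ matrix of the circuit from Section 2, before its conversion to a DNF formula. Each entry can be computed in space $O(k\ell)$. For constant $k$ this is a logspace reduction, and Lemmas 2 and 3 prove Part 1.

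For Part 2, take $k=\ell^{\lceil1/\varepsilon\rceil}$. Then $\log N\le25k\ell$, so $(\log N)^{1-\varepsilon}\le k$ for large $\ell$. Also, $\log N$ is polylogarithmic in $|z|$. Run the assumed algorithm, recomputing each matrix entry when it is read. ∎

Manurangsi (2023) also asked whether RTD belongs to the classes LOGNP and W[2]. Theorem 8 shows that RTD has no logspace reduction to the VC dimension problem, which is LOGNP-complete, unless $\mathrm P\subseteq\mathrm{DSPACE}(\log^2N)$. This does not settle those two questions, since both classes are defined through more powerful reductions.

**Classes with real parameters.** Now let $\Gamma(w,x)$ be a Boolean combination of linear inequalities with integer coefficients, in variables $w\in\mathbb R^n$ and $x\in\mathbb R^m$. We define the RTD of $\{\Gamma(w,\cdot):w\in\mathbb R^n\}$ by (1), with a supremum in place of the maximum. The VC dimension of this class is computable. It is finite (Goldberg and Jerrum, 1995), and for each $d$ the existence of a shattered set of size $d$ is a first-order sentence over the reals, hence decidable (Tarski, 1951).

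**Theorem 9 (Real parameters).** *For every fixed $k\ge2$, no algorithm distinguishes $\mathrm{RTD}\le1$ from $\mathrm{RTD}>k$ for classes given in this form.*

*Proof.* It is undecidable whether a two-counter machine halts when started with empty counters (Minsky, 1967). Given such a machine, take $\Sigma=\mathbb R$. A statement is a tuple $(\tau,s,a,b)$ with real $\tau\ge0$, a state $s$, and real counter values $a,b$. Its level is $\lfloor\tau\rfloor$, and it is a goal if $s$ is the halting state.

One rule without premises gives the initial configuration at time $0$. For each statement with a non-halting state, a rule derives from it the next configuration, at time $\tau+1$. Zero tests, increments and decrements make sense for real counter values, and are described by linear conditions. The derivable statements are exactly those of the actual run, so a goal is derivable if and only if the machine halts.

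As selectors, use decision trees with at most $k+1$ numbered leaves, whose internal nodes test equations $x_i=\sigma$ with $\sigma\in\mathbb R$. Any set of at least two distinct words is split by such a test, so (2) follows by induction. A tree is stored in $k+1$ coordinates: $k$ for the tested values, and one integer specifying the shape, the tested positions and the leaf numbers. Thus an index has a length $n$ that depends only on $k$.

The integer describing the tree has finitely many possible values. Hence (3), membership in $\mathcal X$, and the property of being an index are all Boolean combinations of linear conditions, and these can be computed from the machine. As before, set $\Gamma=0$ on all other inputs. The proofs of Lemmas 2 and 3 do not use finiteness, so the theorem follows. ∎

## A Writing our class as a DNF formula

We build a CNF formula and negate it. Complementing every label changes none of RTD, SD and BO. We use the standard Tseitin encoding, which introduces one auxiliary bit for each gate of a circuit. The resulting CNF has exactly one satisfying extension of each accepted input, and none of a rejected input.

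*Parameters.* A circuit of size $k\cdot\mathrm{poly}(\ell)$ tests whether $w$ is an index and computes the conclusions of its rules. Let $V$ be its Tseitin encoding, and append the auxiliary bits to the parameters. There are now at most $k\ell^a$ parameter bits, for a constant $a$ that depends only on the machine.

*Points.* A circuit of size $\mathrm{poly}(k,\ell)$ tests whether $x=(q,u)$ lies in $\mathcal X$ and computes $e_{p'}=x\bmod p'$ for every $1\le p'\le P$. Let $U$ be its Tseitin encoding, and append the auxiliary bits to the point.

*Labels.* The first case of (3), namely $u=w$, is a CNF $E$ with $O(k\ell)$ clauses. The second case is the conjunction $G$ of the implications
$$\bigl(p=p'\ \wedge\ e_{p'}=e\ \wedge\ v_{j-1}=v'\ \wedge\ v_j=v''\bigr)\ \Longrightarrow\ \bigl(\beta_j=1\ \wedge\ r_j\text{ has conclusion }q\bigr),$$
taken over all $1\le j\le k+1$, $1\le p'\le P$ and $0\le v'\le e<v''\le P$. Each left side is a conjunction of literals and constants, and each right side is a CNF with $O(\ell)$ clauses. So $G$ is a CNF with $O(kP^4\ell)$ clauses.

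Distributing the single disjunction turns $V\wedge U\wedge(E\vee G)$ into a CNF of polynomial size. Its class is $\mathcal C$, extended by points that every concept labels $0$.

## B Computing RTD and SD in exponential time

Both quantities are known to be computable in quasi-polynomial time from the matrix of labels (see Manurangsi, 2023). We recall the algorithms. Since both quantities are at most $\log|\mathcal C|$, we may assume $t\le\log|\mathcal C|$.

*Recursive teaching dimension.* Repeatedly delete any concept that has a teaching set of size at most $t$ in the current class. If the process gets stuck, (1) gives $\mathrm{RTD}>t$. If it deletes everything, then in any subclass the first member to be deleted has a teaching set of size at most $t$, so $\mathrm{RTD}\le t$. The running time is $|\mathcal X|^t\,\mathrm{poly}(|\mathcal C|,|\mathcal X|)$.

*Self-directed mistake bound.* A class with one concept has $\mathrm{SD}=0$, and any larger class has $\mathrm{SD}\ge1$. A larger class satisfies $\mathrm{SD}\le t$ if and only if some point splits it into two nonempty parts, one with $\mathrm{SD}\le t-1$ and the other with $\mathrm{SD}\le t$. Search recursively for a split that has a part with $\mathrm{SD}\le t-1$. If there is none, then $\mathrm{SD}>t$. Otherwise delete that part and continue, which is valid because SD does not increase on passing to a subclass. Each call makes at most $2|\mathcal X||\mathcal C|$ calls with parameter $t-1$, so the running time is $(2|\mathcal X||\mathcal C|)^t\,\mathrm{poly}(|\mathcal C|,|\mathcal X|)$.

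For $\mathcal C=\mathcal C_\Gamma$, both running times are $2^{\mathrm{poly}(|\Gamma|)}$.
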